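# Replacing Temperature Scaling by an Improper Loss: Dimension-Free Calibration on Test Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier trained with a proper loss tends to be overconfident on test data. Improper losses such as the focal loss can offset this, but their parameters must be tuned on validation data, just like a temperature. We show that a loss fixed in advance can make this tuning unnecessary. We study linear classifiers with $d$ parameters per logit, trained on $n$ examples from Gaussian classes with a common covariance: either two arbitrary classes, or any number of balanced, equidistant ones. Firstly, we construct a convex improper loss, depending only on $d/n$ and the class proportions, whose minimizer has test calibration error $O((d/n)^N+n^{-1/2})$ for every $N$ and every positive signal strength. When $d\le n^{1-\delta}$, this error matches that of an oracle which knows the informative directions, including the leading constant. Secondly, for two classes, smooth strictly convex proper losses leave an error of order at least $d/n$. The focal loss can cancel this term at a given signal strength, but not on an interval of strengths. Thirdly, we prove that the dependence on the class proportions cannot be removed.

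## 1 Introduction

A probabilistic classifier is calibrated if its predicted probabilities agree with the class frequencies on new data. Proper losses such as cross-entropy reward calibration on the training set, but the generalization gap usually leaves the model overconfident at test time. The standard remedy is a second stage on held-out data, such as Platt scaling [17] or temperature scaling [9].

Another line of work changes the training loss. The focal loss [13] is improper [4], yet often gives better test calibration than cross-entropy [16]. Komisarenko and Kull [11] explained this by decomposing it into a proper loss and a map resembling temperature scaling. They argued heuristically that the generalization gap acts as an opposing temperature, so that the two can cancel. However, the gap depends on the dataset, and the focal parameter is therefore selected or adapted on validation data [8, 16].

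The gap is best understood for linear models. Bai et al. [1] proved that well-specified logistic regression has calibration error $\Theta(d/n)$ in the proportional limit with $d/n$ small. The effect of ridge regularization on calibration is analysed in [2, 5]. Other methods correct a trained model using quantities estimated from the data [12, 18, 24]. These remedies all adapt a parameter to the dataset.

We ask whether such adaptation is needed at all. Can a loss that sees one prediction and one label at a time, and is chosen without looking at the features, cancel a generalization gap of unknown size? To our knowledge, no such loss was known to give a calibration rate independent of the dimension.

The paper makes three contributions:

- We construct a convex improper loss that cancels the gap to every order in $d/n$, at all signal strengths simultaneously. For $d\le n^{1-\delta}$, its calibration error is asymptotically the same as if all uninformative features had been removed (Theorem 4).
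- For two classes, we show that convex proper losses and the focal loss cannot do this (Propositions 5 and 6). At $d=n^{0.9}$, their worst-case error is at least of order $n^{-0.1}$, while ours is $O(n^{-0.5})$. We also identify the focal parameter for which the cancellation proposed in [11] occurs.
- We show that a smooth convex loss which ignores the class proportions cannot beat the order $d/n$, even if it knows the signal strength (Theorem 7).

## 2 Losses and the generalization gap

Let there be $K\ge2$ classes and put $k=K-1$. Logits lie in $V=\{s\in\mathbb R^K:\sum_j s_j=0\}$. Let $\Pi$ be the projection onto $V$, let $v_y=\Pi e_y$, and let $\sigma$ be the sigmoid.

A loss is a collection of functions $\ell_y:V\to\mathbb R$. It is *proper* if, for every $s_0$, the function $\sum_y\operatorname{softmax}(s_0)_y\,\ell_y(s)$ is minimized at $s=s_0$. Convexity always refers to the logits. A loss is *$M$-smooth* if it is $C^3$ and its first three derivatives are bounded by $M$. We measure distances between losses by
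$$\|\ell\|=\max_y\sup_s\big(|\nabla\ell_y(s)|+\|\nabla^2\ell_y(s)\|\big).$$

The features of class $y$ follow $N(\mu_y,\Sigma)$ in $\mathbb R^{d-1}$, where the means and the covariance are unknown. All pairs of classes are at Mahalanobis distance $\sqrt2\,b$, and we call the unknown $b>0$ the *signal strength*. The training set contains $n\pi_y$ independent examples of class $y$, and the test distribution has the same proportions $\pi$.

For $K=2$ this is the general model of linear discriminant analysis. **For $K\ge3$ we assume throughout that $\pi$ is uniform and that the loss is invariant under relabelling the classes.**

The classifier has affine logits and minimizes the total training loss. We put $\kappa=d/n$. Training commutes with affine changes of the features, so we may take
$$x=(1,w,\xi),\qquad w\mid y\sim N(bv_y,I_V),\qquad \xi\sim N(0,I_{d-K})\text{ independent}.$$
The logits are $s=\Theta x=\beta+Aw+W\xi$, and parameters carry the Frobenius norm. The Bayes parameter is $\Theta^*=(\beta^*,bI,0)$, where $\beta^*=\Pi\log\pi$. The population risk is $R(\Theta)=\mathbb E\,\ell_y(\Theta x)$.

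The test calibration error is
$$\mathrm{ECE}=\mathbb E\,\big\|\mathbb P(y=\cdot\mid s)-\operatorname{softmax}(s)\big\|_1,$$
which bounds the usual top-label error from above. We write $\mathcal E$ for its expectation over training sets, and set $\mathrm{ECE}=2$ if no minimizer exists.

With $Q=AA^\top+WW^\top$, Bayes' rule gives $\mathbb P(y=\cdot\mid s)=\operatorname{softmax}(s+\Psi(s))$, where the affine map $\Psi$ is defined by
$$s+\Psi(s)=\beta^*+bA^\top Q^{-1}(s-\beta)-\tfrac{b^2}{2}\,\Pi\big(\langle Av_y,Q^{-1}Av_y\rangle\big)_y. \tag{1}$$
For two classes this is exactly Platt scaling. If $\beta=\beta^*=0$, $bA=aI$ and $Q=qI$, it is temperature scaling with $T=q/a$. The model therefore lets us examine the heuristic of [11] where its premise holds.

**Proposition 1.** *Let $\ell$ be $M$-smooth, let $b,\pi_y\in[1/M,M]$, and suppose $\nabla^2R(\Theta^*)\succeq I/M$. Put $\varepsilon=\|\nabla R(\Theta^*)\|$ and $\eta=\sqrt d/n$. There is $\varepsilon_0(K,M)>0$ with the following property. If $\kappa,\varepsilon\le\varepsilon_0$ and $\ell$ is within $\varepsilon_0$ of a convex loss, then there are non-random $\bar\beta\in V$ and $a,q,\lambda\ge0$ such that:*

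1. *$(\bar\beta,a,q)=(\beta^*,b^2,b^2)+O(\varepsilon+\sqrt\kappa)$, $\;q=a^2/b^2+O(\kappa)$, and $\lambda=O(\kappa)$.*
2. *The defect $\Delta=|a-q|+|\bar\beta-\beta^*|$ satisfies $c\Delta-C/n\le\mathcal E\le C(\Delta+n^{-1/2})$.*
3. *Let $y\sim\pi$ and $s\mid y\sim N(\bar\beta+av_y,qI)$, and define $t$ by $t+\lambda\nabla\ell_y(t)=s$. Then*
$$\mathbb E\,\nabla\ell_y(t)=O(\eta),\qquad \mathbb E\langle t-\beta^*,\nabla\ell_y(t)\rangle=O(\eta), \tag{2}$$
$$\lambda\,\mathbb E\operatorname{tr}\big[\nabla^2\ell_y(t)(I+\lambda\nabla^2\ell_y(t))^{-1}\big]=k\kappa+O(\eta). \tag{3}$$

*All constants depend only on $K$ and $M$.*

*Proof.* See Appendix A.1, which uses the leave-one-out method of [7, 20]. ∎

Here $s$ is the logit an example would receive as a test point, and $t$ is its logit as a training point. The limiting form of these equations is known [14, 15]. We need the finite-sample error $\eta$, which is $o(n^{-1/2})$ whenever $\kappa\to0$.

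## 3 Cancelling the gap with an improper loss

### 3.1 Motivation

Take two balanced classes with logit $m=s_1-s_2$, and add a small even penalty $r(m)$ to cross-entropy. Formally expanding (2) and (3) gives
$$\mathbb E\big[m(\sigma(m)-1_{y=1})\big]\approx\kappa-\mathbb E[m\,r'(m)].$$
The left side is the derivative of the test log-loss with respect to inverse temperature, and it is positive for an overconfident model. The distribution of $m$ depends on the unknown $b$, so an ordinary penalty cancels $\kappa$ only at particular values of $b$.

The choice $r(m)=\kappa\log|m|$ cancels it for every distribution. This is a per-example counterpart of Stein's harmonic prior [19] and of shrinkage for prediction [6]. However, it is singular, it is not convex, and it addresses only the first order.

To go further, consider a perfectly calibrated test distribution, meaning $\bar\beta=\beta^*$ and $a=q$. Let $\lambda_\ell(q)$ be the small solution of (3) without its error term. The *residual* $\mathrm{Res}_\ell(q)\in V\times\mathbb R$ is the resulting pair of left sides in (2). It measures how strongly training pushes a calibrated model away from calibration.

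### 3.2 First-order correction in the binary case

Smoothing the logarithm already improves the rate.

**Proposition 2.** *For two balanced classes, cross-entropy plus $\frac\kappa2\log(\kappa^{2/3}+m^2)$ satisfies $\mathcal E\le C(\kappa^{4/3}+n^{-1/2})$, uniformly for $b$ in compact subsets of $(0,\infty)$.*

*Proof.* The residual is computed in Appendix A.3. ∎

### 3.3 Correction to all orders in the binary and multiclass cases

We start from a class-adjusted version of the one-vs-each loss [22]:
$$\ell^0_y(s)=\frac1{K\pi_y}\sum_{j\ne y}\log\Big(1+\frac{\pi_y}{\pi_j}e^{s_j-s_y}\Big).$$
For two balanced classes this is cross-entropy. It is convex. It is also proper, because under label probabilities $p$ the contribution of each pair $\{i,j\}$ is minimized at $s_i-s_j=\log(p_i/p_j)$. For a penalty $r:V\to\mathbb R$, put
$$\ell^r_y(s)=\ell^0_y(s)+\frac{r(s-\beta^*)}{K\pi_y}.$$

**Proposition 3.** *Fix $K$, $\pi$ and an integer $N\ge1$. For all sufficiently small $\kappa$ there is a smooth penalty $r$, radial if $K\ge3$, whose first three derivatives are bounded by $\kappa^{3/4}$ and which satisfies*
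$$\nabla^2\ell^r_y\succeq\tfrac12\nabla^2\ell^0_y,\qquad \sup_{q\in[1/N,N]}|\mathrm{Res}_{\ell^r}(q)|\le\kappa^N.$$

*Proof.* The construction is given in Appendix A.4. ∎

Cancelling a given residual amounts to inverting a Laplace transform, which is ill-posed. Moreover, each correction changes the gap that it is meant to cancel. The key fact is that the residual extends holomorphically to arbitrarily large compact subsets of $\{\operatorname{Re}q>0\}$. For such functions, approximate inversion costs only a factor $\kappa^{-1/6}$, while the feedback on the gap carries a factor $\kappa$. The correction can therefore be iterated. We use the pairwise base loss because its mean curvature has no zeros in this half-plane.

Our main result follows.

**Theorem 4.** *Let $K=2$ with any class proportions, or $K\ge3$ with uniform proportions. There are smooth convex losses $\ell^{r_\kappa}$, depending only on $K$, $\pi$ and $\kappa$, and improper for small $\kappa$, with the following properties.*

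1. *For every $N$ and every compact $\mathcal I\subset(0,\infty)$ there is $C$ such that, for all $b\in\mathcal I$ and $n>d\ge K$,*
$$\mathcal E\le C\Big[\Big(\frac dn\Big)^N+\frac1{\sqrt n}\Big].$$
2. *Let an oracle discard the uninformative features $\xi$ and train with $\ell^0$ on the same examples. If $b$ and $\delta>0$ are fixed and $d\le n^{1-\delta}$, then*
$$\mathbb E\,|\mathrm{ECE}-\mathrm{ECE}_{\rm oracle}|=o(n^{-1/2}).$$
3. *For $b\in\mathcal I$ and small $\kappa$, the parameters trained on all features with $\ell^{r_\kappa}$ and with $\ell^0$ differ by at most $C\kappa^{3/4}$, with probability at least $1-Ce^{-n/C}$.*

*Proof.* Appendix A.5 combines Propositions 1 and 3. ∎

For two classes, the oracle performs class-weighted Platt scaling of the ideal score on $n$ examples. The change in part 3 is smaller than the usual estimation error $\sqrt\kappa$, so the classifier is unchanged to first order.

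## 4 Implications for other losses

In this section $K=2$, $d\to\infty$ and $\kappa\to0$, and losses may depend on $n$ and $d$. A sequence of losses is *regular* if it is uniformly $M$-smooth and its second derivatives are bounded below by a common positive continuous function. Cross-entropy and the losses of Theorem 4 are regular.

### 4.1 Proper losses and the focal loss

Among regular losses, improperness is necessary. The following comparison is in the spirit of the result of [1] for logistic regression.

**Proposition 5.** *Fix $b$ and $\pi$. Every regular sequence of proper losses satisfies $\liminf\mathcal E/\kappa>0$.*

*Proof.* See Appendix A.6. ∎

Now consider the focal loss $-(1-p_y)^\gamma\log p_y$ on balanced classes. Define
$$r_F(m)=-\log\sigma(m)\log\sigma(-m),\qquad \varphi(b)=\mathbb E_{m\sim N(b^2,2b^2)}[m\,r_F'(m)].$$

**Proposition 6.** *The function $\varphi$ is positive and is not constant on any interval. Let $\gamma_n\ge0$ be bounded. If $\gamma_n/\kappa\to1/\varphi(b)$, then $\mathcal E=o(\kappa)+O(n^{-1/2})$. Conversely, $\mathcal E=o(\kappa)$ forces $\gamma_n/\kappa\to1/\varphi(b)$. Hence, on every open interval $\mathcal I\subset(0,\infty)$,*
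$$\liminf\ \kappa^{-1}\sup_{b\in\mathcal I}\mathcal E>0.$$

*Proof.* See Appendix A.6. ∎

In this model, the cancellation proposed in [11] thus does occur. The proposition also explains why the best $\gamma$ varies between datasets.

### 4.2 The loss must know the class proportions

The losses of Theorem 4 use the class counts. This information cannot be dropped.

**Theorem 7.** *Fix $b$ and an open interval $\mathcal J\subset(0,1)$. Every regular sequence of losses that does not depend on $\pi$, whether proper or not, satisfies*
$$\liminf\ \kappa^{-1}\sup_{\pi_1\in\mathcal J,\ n\pi_1\in\mathbb Z}\mathcal E>0.$$

*Proof.* Appendix A.7 shows that the conditions for a correct intercept and a correct slope are incompatible. ∎

## 5 Discussion and conclusions

Improperness can change the rate of test calibration. For two Gaussian classes, regular proper losses pay $d/n$ for the generalization gap, and the focal loss avoids this cost only when tuned to the signal. A single convex improper loss avoids it at all signal strengths and matches an oracle. In this setting the loss needs the dimension and the class counts, but no validation data.

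The results concern linear classifiers on Gaussian classes, and the lower bounds concern two classes only. The constants are not uniform as $b\to0$ or $b\to\infty$, and the construction may require very small $d/n$. We report no experiments. Extensions to unequal distances between several classes and to learned features remain open, as does exact calibration at a fixed positive $d/n$.

## A Supplementary Material

### A.1 Training logits and test logits

**Proof of Proposition 1.** For a random variable, $Y=O(\nu)$ means $(\mathbb E|Y|^p)^{1/p}\le C_p\nu$ for every $p$. Let $X$ be the $n\times d$ data matrix. Write $X_i\Theta=\Theta x_i$ and $F(\Theta)=\sum_i\ell_{y_i}(X_i\Theta)$. The standard concentration inequalities used below can be found in [3, 23].

**Step 1: a good event.** A set $I$ of rows satisfies $\|X_I\|\le C(\sqrt{|I|}+\sqrt d+z)$ with probability at least $1-e^{-z^2/2}$. Fix $\rho\in(0,1)$. By a union bound, except with probability exponentially small in $n$, we have $\|X\|\le C\sqrt n$ and $\|X_I\|^2\le Cn(\kappa+\sqrt\rho)$ for all $|I|\le C\rho n$.

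If $\|\Theta-\Theta^*\|\le\rho$, then $|X_i(\Theta-\Theta^*)|\le\sqrt\rho$ for all but $C\rho n$ indices. Use the second-derivative bound on the exceptional indices and the third-derivative bound on the rest. This gives $\|\nabla^2F(\Theta)-\nabla^2F(\Theta^*)\|\le Cn(\kappa+\sqrt\rho)$. At the single point $\Theta^*$, apply Bernstein's inequality on a net of the unit sphere. Together, except with exponentially small probability,
$$\sup_{\|\Theta-\Theta^*\|\le\rho}\Big\|\frac{\nabla^2F(\Theta)}n-\nabla^2R(\Theta^*)\Big\|\le C(\sqrt\rho+\sqrt\kappa),\qquad \frac{\|\nabla F(\Theta^*)\|}n\le\varepsilon+C\sqrt\kappa+\rho^2, \tag{4}$$
where $C$ does not depend on $\rho$.

Choose $\rho$ small and then $\varepsilon_0$ small, and call $\{\|\Theta-\Theta^*\|\le\rho\}$ *the ball*. On it, $Q\succeq b^2I/4$ and $\nabla^2R\succeq I/(2M)$. With probability at least $1-Ce^{-cn}$, the following event $G$ holds:
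$$\|X\|\le C\sqrt n,\quad \max_i|x_i|^2\le\frac n{4M^2},\quad \nabla^2F\succeq\frac{nI}{2M}\text{ on the ball},\quad \|\nabla F(\Theta^*)\|\le\frac{\rho n}{8M}.$$

On $G$, the function $F$ has a unique critical point $\hat\Theta$ in the ball, within $\rho/4$ of $\Theta^*$. Its radial derivative on the boundary is at least $\rho n/(4M)$. Since $\nabla F$ is everywhere within $Cn\varepsilon_0$ of the gradient of a convex function, the radial derivative stays positive outside the ball. Thus $\hat\Theta$ is the unique global minimizer.

Let $\hat H=\nabla^2F(\hat\Theta)$. Off $G$, redefine $\hat\Theta=\Theta^*$ and $\hat H^{-1}=0$. Events of probability $Ce^{-cn}$ do not affect our estimates, because all quantities involved have moments polynomial in $n$.

**Step 2: concentration.** Let $\hat\Lambda$ be the $k\times k$ matrix of traces of the $d\times d$ blocks of $\hat H^{-1}$. Take two data matrices in $G$ at Frobenius distance $\nu$.

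At a fixed point of the ball, their gradients differ by at most $C\sqrt n\,\nu$. By strong convexity, their minimizers differ by at most $C\nu/\sqrt n$. In Frobenius norm, their arrays of training logits then differ by at most $C\nu$, their Hessians by $Cn\nu$, and their inverse Hessians by $C\nu/n$. Their matrices $\hat\Lambda$ therefore differ by at most $C\eta\nu$.

Put $z=(\beta,A,Q)$, evaluated at $\hat\Theta$. Extending these Lipschitz functions beyond $G$ and applying Gaussian concentration gives
$$z-\mathbb Ez=O(n^{-1/2}),\qquad \hat\Lambda-\mathbb E\hat\Lambda=O(\eta). \tag{5}$$
Define $\bar\beta=\mathbb E\beta$, $aI=b\,\mathbb EA$, $qI=\mathbb EQ$ and $\lambda I=\mathbb E\hat\Lambda$. These matrices are scalar because either $k=1$ or they commute with all class permutations. Clearly $0\le\lambda\le2M\kappa$.

The restriction of $R$ to $W=0$ has a critical point $\Theta^\circ$ within $2M\varepsilon$ of $\Theta^*$. It is critical for $R$ itself, since $\xi$ is centred and independent. Hence $\mathbb E\|\nabla F(\Theta^\circ)\|^2\le Cnd$, and so $\mathbb E\|\hat\Theta-\Theta^\circ\|^2\le C\kappa$. Part 1 follows from this and the identity
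$$kq=ka^2/b^2+\mathbb E\|A-\mathbb EA\|_F^2+\mathbb E\|W\|_F^2.$$

Let $|\Psi|$ be the norm of the coefficients of $\Psi$. On the ball, $c|\Psi|\le\mathrm{ECE}\le C|\Psi|$. The upper bound holds because softmax is Lipschitz. The lower bound holds because softmax is bi-Lipschitz on bounded subsets of $V$ and the density of $s$ is bounded below on $|s|\le1$.

By (1), $\Psi$ is a smooth function of $z$. At $\mathbb Ez$ it has linear part $(a/q-1)I$ and constant part $\beta^*-(a/q)\bar\beta$, so its norm there is comparable to $\Delta$. By (5), $\mathbb E\Psi$ differs from this value by $O(1/n)$, and $\Psi-\mathbb E\Psi=O(n^{-1/2})$. This proves part 2.

**Step 3: leaving one example out.** Fix $i$. Let $\Theta'$, $H$ and $\Lambda'$ be the analogues of $\hat\Theta$, $\hat H$ and $\hat\Lambda$ without example $i$, defined using their own good event. They are independent of $x_i$. Put
$$s_i=X_i\Theta',\qquad \Lambda_i=X_iH^{-1}X_i^\top,\qquad \Gamma_j=X_jH^{-1}X_i^\top\quad(j\ne i).$$
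Given the other examples, the entries of $\Gamma_j$ are linear forms in $x_i$ with coefficient norm at most $C|x_j|/n$. Thus $\Gamma_j=O(\eta)$.

On the good events $\|\Lambda_i\|\le1/(2M)$, so the equation $\tilde t+\Lambda_i\nabla\ell_{y_i}(\tilde t)=s_i$ has a unique solution. Set
$$U=-H^{-1}X_i^\top\nabla\ell_{y_i}(\tilde t)=O(\eta).$$
Then $\Theta'+U$ lies in the ball and $X_i(\Theta'+U)=\tilde t$. In the Taylor expansion of $\nabla F(\Theta'+U)$, the term $HU$ cancels the contribution of example $i$. The remainder has norm at most
$$C\|X\|\Big(\sum_{j\ne i}\|\Gamma_j\|^4\Big)^{1/2}=O(n\eta^2).$$
Strong convexity gives
$$\hat\Theta=\Theta'+U+O(\eta^2). \tag{6}$$
Let $t_j=X_j\hat\Theta$. Since $|x_j|\eta^2=O(\kappa\eta)$, we obtain $t_i=\tilde t+O(\eta)$, and $t_j=X_j\Theta'+O(\eta)$ for $j\ne i$. Consequently $D_j=\nabla^2\ell_{y_j}(t_j)$ and $D_j'=\nabla^2\ell_{y_j}(X_j\Theta')$ differ by $O(\eta)$ for $j\ne i$.

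**Step 4: identifying $\Lambda_i$.** By Step 3,
$$\|\hat H-H\|_F=O(d+n^{3/2}\eta)=O(\sqrt{dn}).$$
Therefore $\hat\Lambda-\Lambda'=O(\sqrt d\,n^{-2}\sqrt{dn})=O(\eta)$. The Hanson–Wright inequality, applied to $x_i$, gives $\Lambda_i-\Lambda'=O(\eta)$. With (5) we get $\Lambda_i=\lambda I+O(\eta)$. Writing $P_y=(\mathrm{id}+\lambda\nabla\ell_y)^{-1}$, it follows that
$$t_i=P_{y_i}(s_i)+O(\eta). \tag{7}$$

Put also $\tilde H=\hat H-X_i^\top D_iX_i$ and $\tilde\Lambda_i=X_i\tilde H^{-1}X_i^\top$. The matrix $\tilde H$ is the leave-one-out Hessian at $\hat\Theta$, so $\tilde H\succeq nI/(2M)$. The resolvent identity gives
$$\|\tilde\Lambda_i-\Lambda_i\|\le\frac{C|x_i|}{\sqrt n}\Big(\sum_{j\ne i}\|D_j-D_j'\|^2\|\Gamma_j\|^2\Big)^{1/2}=O(\kappa\eta).$$

**Step 5: the equations.** Stationarity with respect to the intercept and to rescaling $\Theta$ gives
$$\sum_i\nabla\ell_{y_i}(t_i)=0,\qquad \sum_i\langle t_i,\nabla\ell_{y_i}(t_i)\rangle=0.$$
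The Woodbury identity gives
$$dk=\operatorname{tr}(\hat H^{-1}\hat H)=\sum_i\operatorname{tr}\big[D_i(I+\tilde\Lambda_iD_i)^{-1}\tilde\Lambda_i\big].$$
Divide these identities by $n$, substitute (7) and $\tilde\Lambda_i=\lambda I+O(\eta)$, and take expectations. The substitutions cost $O(\eta)$.

Given the other examples, $s_i$ is Gaussian, with mean and covariance determined by $z'=z(\Theta')$. The Gaussian integral of a function of at most linear growth has bounded second derivatives in $z'$. Since $z'-z=O(\eta)$, Taylor's formula and (5) allow us to replace $z'$ by $\mathbb Ez$ at a cost $O(\eta+1/n)$. This proves (2) and (3). ∎

### A.2 Properties of the residual

Let $\mathcal B_\ell=(\mathcal B_1,\mathcal B_2)$ be the left sides of (2), and let $\lambda\mathcal A_\ell$ be the left side of (3). We regard them as functions of $(\bar\beta,a,q,\lambda)$. The transform $\mathcal T\ell(q)=\mathcal B_\ell(\beta^*,q,q,0)$ is linear in $\ell$.

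**Lemma 8.** *Let $\mathcal D\subset\{\operatorname{Re}q>0\}$ be compact. If $\kappa$, $\|\ell-\ell^0\|$ and $\|\ell'-\ell^0\|$ are small enough, then $\lambda_\ell$ and $\mathrm{Res}_\ell$ are holomorphic near $\mathcal D$ and real for real $q$. Uniformly on $\mathcal D$, we have $\lambda_\ell=O(\kappa)$, $\mathrm{Res}_{\ell^0}=O(\kappa)$, and*
$$\mathrm{Res}_{\ell'}=\mathrm{Res}_\ell+\mathcal T(\ell'-\ell)+O(\kappa\|\ell'-\ell\|). \tag{8}$$

*Proof.* Let $\mathcal N_q$ be the density of $N(0,qI_V)$. Changing variables from $s$ to $t$ gives
$$\mathbb Ef(t,y)=\sum_y\pi_y\int f(t,y)\det\big(I+\lambda\nabla^2\ell_y(t)\big)\,\mathcal N_q\big(t+\lambda\nabla\ell_y(t)-\bar\beta-av_y\big)\,dt.$$
For $\mathcal A_\ell$, the product of $f$ and the determinant is the $\lambda$-derivative of the determinant.

In this formula the loss is evaluated only at real $t$. It therefore extends $\mathcal A_\ell$ and $\mathcal B_\ell$ holomorphically to complex $\bar\beta,a,\lambda$ and to $\operatorname{Re}q>0$. On compact sets the integrands are dominated by $Ce^{-c|t|^2}$, because $\nabla\ell_y$ is bounded. Both functions are thus bounded and Lipschitz in $\ell$ for $\|\ell-\ell^0\|\le1$. By Cauchy's estimates, so are their derivatives.

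Take $\ell=\ell^0$, $\bar\beta=\beta^*$ and $\lambda=0$. The class weights cancel the proportions, so $\mathcal B_1=0$ by symmetry. With $m\sim N(a,2q)$ we have $\mathcal A=2k\,\mathbb E\sigma'(m)$ and $\mathcal B_2=-k\,\mathbb E[m\sigma(-m)]$. Changing measure to $m_0\sim N(0,2q)$ gives
$$\mathcal B_2=-ke^{-a^2/(4q)}\,\mathbb E\,\frac{m_0\sinh((a/q-1)m_0/2)}{2\cosh(m_0/2)}. \tag{9}$$
This vanishes at $a=q$, so $\mathcal T\ell^0=0$.

Let $S$ be the exit time of Brownian motion from $[-1,1]$, so that $\mathbb Ee^{-x^2S/2}=1/\cosh x$. At $a=q$, the same change of measure shows that $\mathcal A$ equals
$$h(q)=\frac k2e^{-q/4}\,\mathbb E\frac1{\cosh(m_0/2)}=\frac k2e^{-q/4}\,\mathbb E(1+qS/2)^{-1/2}.$$
The last expression is the holomorphic continuation of $h$. Its expectation has positive real part when $\operatorname{Re}q>0$, so $h$ has no zeros there.

Hence $|\mathcal A_\ell(\beta^*,q,q,\lambda)|\ge c$ near $\mathcal D$ when $|\lambda|$ and $\|\ell-\ell^0\|$ are small. For small $\kappa$, the map $\lambda\mapsto k\kappa/\mathcal A_\ell$ is then a contraction of a small disc. Its iterates from $0$ converge uniformly to $\lambda_\ell(q)$. This limit is holomorphic, real for real $q$, independent of the choice of $\mathcal D$, and satisfies
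$$|\lambda_\ell|\le C\kappa,\qquad |\lambda_\ell-\lambda_{\ell'}|\le C\kappa\|\ell-\ell'\|.$$
The remaining claims follow from $\mathrm{Res}_\ell=\mathcal T\ell+\int_0^{\lambda_\ell}\partial_\lambda\mathcal B_\ell\,d\lambda$. ∎

**Lemma 9.** *Let $b$ range over a compact subset of $(0,\infty)$, and let $\ell$ be $M$-smooth. If $\kappa$ and $\|\ell-\ell^0\|$ are small enough, then Proposition 1 applies and $\Delta\le C(|\mathrm{Res}_\ell(q)|+\eta)$.*

*Proof.* The risk $R^0$ of $\ell^0$ is stationary at $\Theta^*$ by properness. Its Hessian there has one block for $(\beta,A)$ and identical blocks for the columns of $W$. These blocks are positive definite and do not depend on $d$. So Proposition 1 applies, with $\varepsilon\le C\|\ell-\ell^0\|$.

Keeping $q$ fixed, consider the map $(\bar\beta,a,\lambda)\mapsto(\mathcal B_1,\mathcal B_2,\lambda\mathcal A)$. For $\ell=\ell^0$ and $q=b^2$, its Jacobian at $(\beta^*,b^2,0)$ is invertible. Indeed, its last row is $(0,0,h)$, symmetry gives $\partial_{\bar\beta}\mathcal B_1=hI/k$ and $\partial_a\mathcal B_1=0$, and (9) gives $\partial_a\mathcal B_2\ne0$.

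For nearby $\ell$ and $q$, the map is therefore uniformly bi-Lipschitz near that point. By (2) and (3), its values at $(\bar\beta,a,\lambda)$ and $(\beta^*,q,\lambda_\ell(q))$ differ by at most $|\mathrm{Res}_\ell(q)|+C\eta$. ∎

### A.3 The first-order binary correction

For $K=2$ we use the coordinate $m=s_1-s_2$ and write $g=g_y(m)$ for the derivative of the loss. In this coordinate the training logit solves $t+2\lambda g_y(t)=m$, so $t=m-2\lambda g+O(\kappa^2)$. If $\mathbb Eg'\ge c$, then (3) gives $2\lambda=\kappa/\mathbb Eg'+O(\kappa^2+\eta)$. Taylor expansion yields
$$\begin{aligned}\mathbb E\,g_y(t)&=\mathbb Eg-\kappa\,\frac{\mathbb E[gg']}{\mathbb Eg'}+O(\kappa^2+\eta),\\ \mathbb E[t\,g_y(t)]&=\mathbb E[mg]-\kappa\,\frac{\mathbb E[g^2+mgg']}{\mathbb Eg'}+O(\kappa^2+\eta).\end{aligned} \tag{10}$$
When computing the residual, the term $\eta$ is absent.

Put $v=\sigma g_1+(1-\sigma)g_2$, which vanishes for a proper loss. Whenever $v\equiv0$, we have $g_y=\omega\cdot(\sigma-1_{y=1})$ with $\omega=g_2-g_1$. Under a calibrated distribution this gives
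$$\mathbb E[g'\mid m]=\omega\sigma',\qquad \mathbb E[g^2\mid m]=\omega^2\sigma',\qquad \mathbb E[gg'\mid m]=\omega\omega'\sigma'. \tag{11}$$

**Proof of Proposition 2.** Cross-entropy has $\omega=1$, so $\mathrm{Res}_{\ell^0}=(0,-\kappa)+O(\kappa^2)$. The stated penalty $r$ has $\|r\|=O(\kappa^{1/3})$ and a bounded third derivative. Since $m$ has a symmetric, bounded density, $\mathbb Er'(m)=0$ and
$$\mathbb E[mr'(m)]=\kappa-\kappa\,\mathbb E\frac{\kappa^{2/3}}{\kappa^{2/3}+m^2}=\kappa+O(\kappa^{4/3}).$$
By (8) the residual is $O(\kappa^{4/3})$. Lemma 9 and part 2 of Proposition 1 finish the proof. ∎

### A.4 Correction to all orders

Repeated bias removal is known to give root-$n$ estimates of smooth functionals [10], and iteration on shrinking complex domains is familiar from KAM theory. Here every correction must also be realized by a convex per-example loss.

Put $\zeta=(1-q)/(1+q)$ and $\mathcal D(\tau)=\{q:|\zeta|\le e^{-\tau}\}$. These compact discs exhaust the right half-plane as $\tau\downarrow0$. For a penalty $r$, abbreviate $\mathcal Tr=\mathcal T(\ell^r-\ell^0)$. Explicitly,
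$$\mathcal Tr(q)=\frac1K\sum_y\int\big(\nabla r(s),\langle s,\nabla r(s)\rangle\big)\,\mathcal N_q(s-qv_y)\,ds.$$

**Lemma 10.** *Fix $\tau>0$ and let $\kappa$ be small. Let $\Phi=(\Phi_1,\Phi_2)$ be holomorphic near $\mathcal D(\tau)$, bounded by $1$ on it, and real for real $q$. If $K\ge3$, assume $\Phi_1=0$. Then there is a smooth penalty $r$, radial if $K\ge3$, such that:*

- *its first three derivatives are bounded by $\kappa^{-1/6}$;*
- *$\nabla r(s)=0$ for $|s|\ge2\log^{3/4}(1/\kappa)$;*
- *$|\mathcal Tr-\Phi|\le C\kappa$ on $\mathcal D(9\tau)$.*

*Proof.* First suppose $\Phi_1=0$. Put $\alpha=k/2$, and let $\Omega(u)$ be the average of $e^{\langle s,v_1\rangle}$ over the sphere $|s|^2=2u$. It is an average of functions $\cosh\sqrt{cu}$ with $0\le c\le2$. Comparing power series shows that $\Omega\ge1$ and $0\le\Omega^{(j)}\le\Omega$ on $[0,\infty)$. Thus each derivative of $1/\Omega$ is bounded there.

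Take $r(s)=\int_0^{|s|^2/2}f(u)\,\Omega(u)^{-1}du$. The first component of $\mathcal Tr$ vanishes by symmetry. In polar coordinates, the second is
$$c(q)\int_0^\infty u^\alpha f(u)e^{-u/q}\,du,\qquad c(q)=c_k\,q^{-\alpha}e^{-q|v_1|^2/2},$$
where $c_k>0$ is a constant.

We use the Laguerre functions
$$f_j(u)=\frac{j!}{\Gamma(j+\alpha+1)}L_j^{(\alpha)}(2u)e^{-u}.$$
The following classical facts [21] hold for $x,\alpha\ge0$ and $\operatorname{Re}q>0$:
$$\int_0^\infty u^\alpha f_j(u)e^{-u/q}du=\frac{\zeta^j}{(1+1/q)^{\alpha+1}},$$
$$|L_j^{(\alpha)}(x)|\le\binom{j+\alpha}{j}e^{x/2},\qquad \big(L_j^{(\alpha)}\big)'=-L_{j-1}^{(\alpha+1)}.$$
The last two bound $f_j$ and its first two derivatives by $C(1+j)^2$.

Expand
$$\Phi_2(q)\,(1+1/q)^{\alpha+1}/c(q)=\sum_ja_j\zeta^j.$$
The coefficients are real, and Cauchy's estimate gives $|a_j|\le Ce^{\tau j}$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
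$$J=\Big\lceil\frac{\log(1/\kappa)}{8\tau}\Big\rceil,\qquad u_0=\log^{3/2}(1/\kappa),\qquad f(u)=\chi(u/u_0)\sum_{j\le J}a_jf_j(u).$$
Since $e^{\tau J}\le C\kappa^{-1/8}$, the first three derivatives of $r$ are at most $\kappa^{-1/8}$ times a power of $\log(1/\kappa)$. The support condition holds by the choice of $u_0$.

On $\mathcal D(9\tau)$, truncating the series costs at most $C\sum_{j>J}e^{-8\tau j}\le C\kappa$. The cutoff costs at most $C\kappa^{-1/6}\int_{u_0}^\infty u^\alpha e^{-cu}du=o(\kappa)$. This settles the case $\Phi_1=0$.

For $K=2$, identify $V$ isometrically with $\mathbb R$. Apply the construction to $(0,\Phi_1)$ to obtain an even function $r_1$, and put $\tilde r(s)=\int_0^sx\,r_1'(x)\,dx$. The mixture in $\mathcal T$ is symmetric and $\tilde r'$ is even, so $\mathcal T\tilde r=(\Phi_1,0)+O(\kappa)$. The derivative bounds grow only by a logarithmic factor. Add $\tilde r$ to the penalty constructed for $(0,\Phi_2)$. ∎

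**Proof of Proposition 3.** Choose $\tau$ so that $[1/N,N]\subset\mathcal D(9^{2N}\tau)$. Start with $r^{(0)}=0$, and let $e_j$ be the maximum of $|\mathrm{Res}_{\ell^{r^{(j)}}}|$ on $\mathcal D(9^j\tau)$. Lemma 8 gives $e_0\le C\kappa$. For $K\ge3$, the first component of the residual vanishes by symmetry at every stage.

If $e_j=0$, stop. Otherwise apply Lemma 10 on $\mathcal D(9^j\tau)$ to $-\mathrm{Res}_{\ell^{r^{(j)}}}/e_j$, and add $e_j$ times the resulting penalty to $r^{(j)}$. By (8), for small $\kappa$,
$$e_{j+1}\le C\kappa e_j+C\kappa\cdot\kappa^{-1/6}e_j\le\sqrt\kappa\,e_j.$$
Throughout, the first three derivatives of the accumulated penalty are at most $\kappa^{-1/6}\sum_je_j\le C\kappa^{5/6}\le\kappa^{3/4}$. So Lemma 8 remains applicable. After $2N$ steps the residual is at most $C\kappa^{N+1}\le\kappa^N$.

It remains to check convexity. For $x\in V$ we have $\sum_{j\ne y}(x_j-x_y)^2\ge|x|^2$, and also $\sigma'(m)\ge e^{-|m|}/4$. Therefore
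$$K\pi_y\nabla^2\ell^0_y(\beta^*+s)\succeq\tfrac14e^{-\sqrt2|s|}I.$$
On the support of $\nabla r$, the right side is at least $\kappa^{o(1)}I$. For small $\kappa$ this exceeds $2\kappa^{3/4}I$. ∎

### A.5 Dimension-free calibration and the oracle property

**Proof of Theorem 4.** Choose $\kappa_N\downarrow0$ so that Proposition 3 holds for $\kappa\le\kappa_N$. For $\kappa\in(\kappa_{N+1},\kappa_N]$, let $r_\kappa$ be the penalty of order $N$. For $\kappa>\kappa_1$, put $r_\kappa=0$. This family depends on neither $b$ nor $\mathcal I$.

Fix $N$ and $\mathcal I$. For small $\kappa$, Lemma 9 gives
$$\Delta\le C(\kappa^N+\eta). \tag{12}$$
Part 1 now follows from Proposition 1. For the remaining values of $\kappa$ it follows from $\mathcal E\le2$.

For part 3, work on the good events of both losses. Both training objectives are $cn$-strongly convex on a ball containing their minimizers, and their gradients differ by at most $Cn\kappa^{3/4}$. This gives the claim.

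To see improperness, note that the second component of $\mathrm{Res}_{\ell^0}(q)$ is
$$-\frac{k\kappa}{h(q)}\,\mathbb E\big[|\nabla\ell^0_y|^2+\langle s-\beta^*,\nabla^2\ell^0_y\nabla\ell^0_y\rangle\big]+O(\kappa^2).$$
The expectation is positive for a small fixed $q$. Hence $r_\kappa$ is not constant when $\kappa$ is small. Wherever its gradient is nonzero, the conditional risk is not stationary at the true logit.

For part 2, fix $i$ and use the notation of Appendix A.1. As a function of $\Theta$ on the ball, $\Psi$ has bounded first and second derivatives, uniformly in $d$. By (6),
$$n(\Psi_{\hat\Theta}-\Psi_{\Theta'})=-L'X_i^\top\nabla\ell_{y_i}(\tilde t)+O(\kappa),\qquad L'=n\,D\Psi(\Theta')H^{-1}.$$
Put $L=D\Psi(\Theta^*)\nabla^2R^0(\Theta^*)^{-1}$. The operator $L'$ is bounded and independent of $x_i$. Since $\|\Theta'-\Theta^*\|\to0$ in probability, (4) with arbitrarily small $\rho$ shows that $\|L'-L\|\to0$ in probability.

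These operators take values in a space of fixed dimension, so $(L'-L)X_i^\top\to0$ in every $L^p$. Also $\tilde t-X_i\Theta^*\to0$ in probability. Uniformly in $i$, we therefore have
$$n(\Psi_{\hat\Theta}-\Psi_{\Theta'})-Y_i\to0\ \text{ in }L^2,\qquad Y_i=-LX_i^\top\nabla\ell^0_{y_i}(X_i\Theta^*).$$
By the Efron–Stein inequality, $\Psi_{\hat\Theta}-n^{-1}\sum_iY_i$ has variance $o(1/n)$.

Properness of $\ell^0$ gives $\sum_i\mathbb EY_i=0$. Taking $N>1/(2\delta)$ in (12) gives $\mathbb E\Psi_{\hat\Theta}=O(\Delta+1/n)=o(n^{-1/2})$. Hence
$$\Psi_{\hat\Theta}=\frac1n\sum_iY_i+o(n^{-1/2})\quad\text{in }L^2. \tag{13}$$

The derivative $D\Psi(\Theta^*)$ vanishes on the $W$ block, and $\nabla^2R^0(\Theta^*)$ is block diagonal. Thus $Y_i$ depends only on $(w_i,y_i)$. The oracle is the case $d=K$, $\ell=\ell^0$, where Lemmas 8 and 9 give $\Delta=O(1/n)$. It therefore satisfies (13) with the same variables $Y_i$.

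Finally, $\mathrm{ECE}=\mathbb E\|\operatorname{softmax}(s+\Psi(s))-\operatorname{softmax}(s)\|_1$ is Lipschitz in $\Psi$ for a fixed distribution of $s$. Replacing that distribution by its value at $\Theta^*$ changes the error by at most $C|\Psi|\,\|\hat\Theta-\Theta^*\|$. By Cauchy–Schwarz, this has expectation $o(n^{-1/2})$. Applying this to both models proves part 2. ∎

### A.6 Lower bounds for proper losses and the focal loss

We work under the assumptions of Section 4, with $b$ fixed and the notation of Appendix A.3. We treat $w$ as a scalar. Let $\mathbb E_{\pi,q}$ refer to the calibrated distribution
$$y\sim\pi,\qquad m\mid y\sim N\big(\log(\pi_1/\pi_2)\pm q,\,2q\big),$$
with the plus sign for $y=1$.

**Lemma 11.** *Suppose Proposition 1 applies with $\varepsilon\to0$, and $\mathcal E=o(\kappa)$. Then $q=b^2+O(\kappa)$ and, under $\mathbb E_{\pi,q}$,*
$$\mathbb Ev=\kappa\frac{\mathbb E[gg']}{\mathbb Eg'}+o(\kappa),\qquad \mathbb E[mv]=\kappa\frac{\mathbb E[g^2+mgg']}{\mathbb Eg'}+o(\kappa). \tag{14}$$

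*Proof.* Since $d\to\infty$, both $1/n$ and $\eta$ are $o(\kappa)$. Part 2 of Proposition 1 gives $\Delta=o(\kappa)$. Part 1 then gives $q\to b^2$ and $q=q^2/b^2+O(\kappa)$, so $q=b^2+O(\kappa)$. The Hessian assumption gives $\mathbb Eg'\ge c$. Combine (2) with (10), and replace $(\bar\beta,a)$ by $(\beta^*,q)$ at a cost $O(\Delta)$. ∎

**Lemma 12.** *Suppose the losses are uniformly $M$-smooth and their derivatives converge locally in $C^1$ to $g_y$. Suppose also that the proportions converge to a positive $\pi$ and that $\mathcal E\to0$. Then there is a calibrated logit $m=\beta+Aw+\nu Z$, with $Z$ an independent standard normal variable, such that*
$$\mathbb Eg=\mathbb E[gw]=\mathbb E[gZ]=0.$$

*Proof.* The classification error is at most $\mathbb E\sigma(-|m|)+\mathrm{ECE}$ and at least the positive Bayes error. The first term tends to zero as $\|\Theta\|\to\infty$, uniformly in $d$. Hence $\|\hat\Theta\|\le C$ with probability tending to one.

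Normalize $\ell_y(0)=0$. Symmetrization and the contraction inequality give
$$\mathbb E\sup_{\|\Theta\|\le C+1}|F/n-R|=O(\sqrt\kappa).$$
The risk depends only on $(\beta,A,\nu)$ with $\nu=\|W\|$, and extends evenly to negative $\nu$. Choose training sets along which $\|\hat\Theta\|\le C$ and both this supremum and ECE tend to zero. A limit point of $(\beta,A,\nu)$ is then an interior minimizer of the limiting risk on a ball, which gives the three equations.

For bounded continuous $f$, the inequality $|\mathbb E[(1_{y=1}-\sigma(m))f(m)]|\le\mathrm{ECE}\cdot\sup|f|$ passes to the limit. So the limiting logit is calibrated. ∎

**Proof of Proposition 5.** Properness gives $v\equiv0$ and $\varepsilon=0$, and regularity supplies the other assumptions of Proposition 1. By (11) and regularity, $\omega$ is bounded below by a common positive function.

The inequalities $g_1',g_2'>0$ read $-\sigma(-m)<\omega'/\omega<\sigma(m)$. Hence
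$$\omega+m\omega'\ge\omega\,\big(1-|m|\sigma(-|m|)\big)\ge\omega/2.$$
It follows that $\mathbb E[g^2+mgg']\ge\frac12\mathbb E[\omega^2\sigma']\ge c$. If $\mathcal E=o(\kappa)$ along a subsequence, the second equation of (14) would give $0\ge c'\kappa+o(\kappa)$ with $c'>0$. This is impossible. ∎

**Proof of Proposition 6.** Put $L(m)=\log(1+e^{-m})$. The inequality $L<e^{-m}$ shows that $\log L$ is strictly concave. Hence $r_F=-L(m)L(-m)$ is strictly increasing in $|m|$, and $\varphi>0$. The function $\varphi$ is analytic on $(0,\infty)$ and tends to zero as $b\to0$. It is therefore not constant on any interval.

The focal loss of class 1 is $L(m)e^{-\gamma L(-m)}$. It is uniformly smooth for bounded $\gamma$, and equals $\ell^0+\gamma r_F+O(\gamma^2)$ in the norm $\|\cdot\|$. By (8), its residual is
$$\big(0,\ \gamma\varphi(\sqrt q)-\kappa\big)+O(\gamma^2+\kappa^2).$$
Lemma 9 and Proposition 1 give the upper bound.

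Conversely, suppose $\mathcal E=o(\kappa)$. We first rule out $\gamma_n\to\gamma>0$ along a subsequence. Put $x(m)=e^mL(m)$ and $B(m)=\sigma(-m)^\gamma(1+\gamma x(m))$. Differentiating the focal loss gives
$$v(m)=\sigma'(m)\big(B(-m)-B(m)\big).$$
Since $\sigma<x<1$ and $x'=x-\sigma$, we have $(\log B)'<\gamma(1-2\sigma)$. Integrating over $[-m,m]$ shows that $mv(m)>0$ for $m\ne0$. This is the confidence-raising property of [4, 11].

Lemma 12 gives a calibrated logit with $\mathbb E[mv(m)]=0$, so $m\equiv0$. But $g_1(0)\ne g_2(0)$, which contradicts $\mathbb E[gw]=0$.

Thus $\gamma_n\to0$, and (14) gives $\gamma_n(\varphi(b)+o(1))=\kappa(1+o(1))$. This cannot hold along one subsequence at two strengths with different values of $\varphi$, which proves the last claim. ∎

### A.7 Necessity of the class proportions

**Proof of Theorem 7.** Shrink $\mathcal J$ so that its closure lies in $(0,1)$, and suppose that $\sup\mathcal E=o(\kappa)$ along a subsequence. By the Arzelà–Ascoli theorem, we may assume that the derivatives of the losses converge locally in $C^1$ to functions $g_y$, with $g_y'>0$. Write $v_n$ and $v$ for the corresponding conditional mean derivatives.

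Define
$$\langle f\rangle(\theta)=\int f(m)(1+e^m)\,e^{\theta m-m^2/(4b^2)}\,dm.$$
Then $\mathbb E_{\pi,b^2}f=\langle f\rangle/\langle1\rangle$ at $\theta=(\log(\pi_1/\pi_2)-b^2)/(2b^2)$, and $\langle f\rangle'=\langle mf\rangle$.

**Step 1: the limiting loss has $v\equiv0$.** For $\pi_1\in\mathcal J$, apply Lemma 12 along admissible proportions converging to $\pi$. Gaussian integration by parts gives $\nu\,\mathbb Eg'=0$, so $\nu=0$.

If $A=0$, calibration gives $m=\log(\pi_1/\pi_2)$, and the other two equations give $g_1(m)=0$. This can happen for at most one $\pi$, since $g_1$ is strictly increasing. If $A\ne0$, calibration forces $m$ to be the Bayes logit, so $\langle v\rangle(\theta)=0$. Thus $\langle v\rangle$ vanishes on an interval, and uniqueness of the Laplace transform gives $v\equiv0$.

**Step 2: a differential identity.** Now $\varepsilon\to0$ uniformly in $\pi_1\in\mathcal J$, so Lemma 11 holds uniformly. The functions $v_n$ are uniformly bounded and tend to zero pointwise. The $q$-derivatives of the left sides of (14) are therefore $o(1)$, and replacing $q=b^2+O(\kappa)$ by $b^2$ costs $o(\kappa)$. Rounding $\pi_1$ to a multiple of $1/n$ also costs $o(\kappa)$.

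Put $\Xi=\langle1\rangle/\langle\omega\sigma'\rangle>0$. By (11) and (14), uniformly on an interval of $\theta$,
$$\frac{\langle v_n\rangle}\kappa\to\Xi\,\langle\omega\omega'\sigma'\rangle,\qquad \frac{\langle v_n\rangle'}\kappa\to\Xi\,\big(\langle\omega^2\sigma'\rangle+\langle\omega\omega'\sigma'\rangle'\big).$$
By uniform convergence, the second limit is the derivative of the first. Hence
$$\Xi'\,\langle\omega\omega'\sigma'\rangle=\Xi\,\langle\omega^2\sigma'\rangle. \tag{15}$$
Both sides are real analytic, so (15) holds for every $\theta\in\mathbb R$.

**Step 3: the contradiction.** As $\theta\to\pm\infty$, we have $|m|\to\infty$ in probability under $\mathbb E_{\pi,b^2}$. Since $\omega$ is bounded, $1/\Xi=\mathbb E_{\pi,b^2}[\omega\sigma']\to0$. So $\Xi$ attains a minimum on $\mathbb R$. At that point the left side of (15) is zero, while the right side is positive. ∎
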